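# Approximable Limit Distributions of a SAA Estimator for the Optimal Value of a Two Stage Problem with Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhang, Zhang and Duan estimate the optimal value of a two stage problem with convex quadratic recourse by substituting the sample mean of the data. The limit distribution of this estimator is that of a min-max of a Gaussian field. We determine how much the largest standard deviation σ of the field says about this distribution, over problems of all sizes that satisfy the Slater condition and have compact solution sets. For a law μ on the line, let L(μ) be the Lipschitz constant of the monotone map that carries the standard normal law to μ. The infimal σ with which limit distributions can converge weakly to μ equals L(μ). If all random entries must be independent, it lies between L(μ) and 70L(μ), and it exceeds L(μ) for an explicit μ. Linear programs suffice for the constructions. In particular, limit distributions are weakly dense among all laws. With d random entries, the worst Wasserstein error in approximating laws on [−1,1] has exact order $d^{-1/2}$.

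**Key words:** two stage program, SAA estimator, asymptotic distribution, Gaussian isoperimetry, random games.

## 1 Introduction

We study two-stage stochastic programs with convex quadratic recourse:

$$
\min_{x\in X}\ g(x)+\mathbb E\,\theta(x,\xi),\qquad 
\theta(x,\xi)=\min_y\Big\{c^Ty+\tfrac12y^TGy:\ Ay+Bx\ge b\Big\},
\tag{1.1}
$$

where every part of $\xi=(c,G,A,B,b)$ may be random. Put $\nu(\xi)=\min_{x\in X}\{g(x)+\theta(x,\xi)\}$, and let $\widehat\xi_N$ be the mean of $N$ independent samples. Zhang, Zhang, Zhang and Duan [14, Theorem 4.2] analyze the estimator $\widehat\nu_N=\nu(\widehat\xi_N)$. Its limit theorem has the form

$$
\sqrt N\,\big(\widehat\nu_N-\nu(\mathbb E\xi)\big)\xrightarrow{d}W=\min_{z\in S}\max_{\lambda\in\Lambda}V(z,\lambda).
\tag{1.2}
$$

Here $S$ and $\Lambda$ are the primal and dual solution sets at the mean data, and $V$ is a centered Gaussian field. They compute the variance of $V$ under independence assumptions and conclude that $W$ is normal when the solutions are unique. They also ask for the independence assumptions to be weakened.

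The min-max derivative behind (1.2) goes back to Mills [7]. Shapiro [9, 10] derived limits of this kind for stochastic programs and minimax problems. Klatt, Munk and Zemel [6] obtained limit laws for solutions of random linear programs, and Fang and Santos [5] studied inference for directionally differentiable functionals. These works express the limit through the data of a given problem. Its possible shapes are understood when only a maximum or only a minimum is present. Tsirelson [13] proved regularity of the density in that case, and Ehrhard's inequality [4] makes such a variable equal in law to a convex or concave function of one normal variable. For a general min-max, the available constraint is the isoperimetric inequality of Borell [3] and Sudakov and Tsirelson [12]. We know of no earlier converse for (1.2).

We ask what can replace normality when solutions are not unique. Call

$$\sigma=\max_{S\times\Lambda}\sqrt{\operatorname{Var}V}$$

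the *spread* of the problem. For a law $\mu$, let $\sigma_{\rm all}(\mu)$ be the infimal spread with which laws of $W$ can approximate $\mu$ weakly. Define $\sigma_{\rm ind}(\mu)$ in the same way, with all random entries independent. We prove

$$
L(\mu)=\sigma_{\rm all}(\mu)\le\sigma_{\rm ind}(\mu)\le70\,L(\mu),
\tag{1.3}
$$

where $L(\mu)$ is the Lipschitz constant of the monotone map from $\mathcal N(0,1)$ to $\mu$. So isoperimetry is the only weakly closed, dimension-free restriction that a bound on the spread places on the limit law. Independence changes this by at most a universal factor, and we show that the factor is larger than one. The main step is to approximate every sufficiently contracted image of the normal law by a min-max formula that reads each independent Gaussian only once.

Section 2 realizes Gaussian games as limits in (1.2). Section 3 constructs the formulas. Section 4 proves (1.3), the strict gap caused by independence, and matching bounds in terms of the number of random entries.

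## 2 Gaussian games as limits of the estimator

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. An *instance* is a problem (1.1), of any size, satisfying the following assumptions.

**Assumption 2.1.** *The set $X$ is nonempty, compact and convex, and $g$ is finite and convex. The data $\xi$ have finite second moments, and $G$ is almost surely positive semidefinite.*

**Assumption 2.2.** *At the mean data $\bar\xi=\mathbb E\xi$, for each $x\in X$, the second stage problem has a Slater point and a nonempty compact solution set.*

Let $S$ be the set of optimal pairs $z=(x,y)$ for $\nu(\bar\xi)$, and let $\Lambda$ be the set of multipliers of $Ay+Bx\ge b$ in that problem. For a change $\Delta$ of the data, put

$$
V_\Delta(z,\lambda)=\Delta c^Ty+\tfrac12y^T\Delta G\,y+\lambda^T(\Delta b-\Delta A\,y-\Delta B\,x).
$$

The field in (1.2) is $V=V_Z$, where $Z$ is centered Gaussian with the covariance of $\xi$. Write $V(z,\lambda)=\langle w(z,\lambda),\zeta\rangle$ with $\zeta$ standard Gaussian in $\mathbb R^d$. Then $\|w\|\le\sigma$ and

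$$
W=h(\zeta),\qquad h(a)=\min_{z\in S}\max_{\lambda\in\Lambda}\langle w(z,\lambda),a\rangle .
\tag{2.1}
$$

The function $h$ is $\sigma$-Lipschitz and positively homogeneous.

The next proposition is the known limit theorem. We include its short proof because our formulation differs from that of [14] in two respects. We center at $\nu(\bar\xi)$, which is the limit of $\widehat\nu_N$ and need not be the value of (1.1). We also use the multipliers of the joint problem in $(x,y)$. In all our constructions $X$ is a single point, so $W$ is exactly the variable in [14, (4.3)].

**Proposition 2.1.** *Every instance satisfies (1.2), and the min-max in (2.1) has a saddle point for every $a$.*

Proof. For data near $\bar\xi$ with $G\succeq0$, a fixed Slater point remains strictly feasible, and the feasible sublevel sets are uniformly bounded. Otherwise normalization would give $e\ne0$ with $\bar Ae\ge0$, $\bar Ge=0$ and $\bar c^Te\le0$, contrary to Assumption 2.2. Hence saddle points of the Lagrangian exist and are uniformly bounded.

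Let $(z_t,\lambda_t)$ be one for the data $\bar\xi+t\Delta$. The saddle inequalities give

$$
V_\Delta(z_t,\lambda)\le\frac{\nu(\bar\xi+t\Delta)-\nu(\bar\xi)}{t}\le V_\Delta(z,\lambda_t),\qquad (z,\lambda)\in S\times\Lambda .
$$

As $t\downarrow0$ and $\Delta\to\Delta_0$, every cluster point of $(z_t,\lambda_t)$ lies in $S\times\Lambda$. By the display it is a saddle point of $V_{\Delta_0}$, and the quotient tends to the saddle value. The central limit theorem and Skorokhod's representation now give (1.2). They also give a saddle point in (2.1) for almost every $a$, and the set of such $a$ is closed. □

**Definition 2.1.** An instance is of type *ind* if its random entries are mutually independent, symmetric entries of $G$ being counted once. It is of type *row* if $c$, $G$, $b$ and the individual rows of $[A\ B]$ are pairwise uncorrelated. Every instance is of type *all*.

For a law $\mu$ on $\mathbb R$ and a type $*$, let $\sigma_*(\mu)$ be the infimum of all $s$ such that $\mu$ is a weak limit of laws of $W$ for instances of that type with spread at most $s$. Let $L(\mu)\in[0,\infty]$ be the Lipschitz constant of $F_\mu^{-1}\circ\Phi$, where $F_\mu^{-1}$ is the quantile function.

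Clearly $\sigma_{\rm all}\le\sigma_{\rm row}\le\sigma_{\rm ind}$. Type *row* covers the covariance structure used in the variance formula [14, (4.4)].

**Lemma 2.1.** *Let $P\subset\mathbb R^m_+$ and $Q\subset\mathbb R^l_+$ be nonempty polytopes, and let $(c,M,b)$ be centered and jointly Gaussian. There is a linear programming instance whose random entries are, up to sign, those of $(c,M,b)$, such that $W$ has the law of*

$$
\min_{p\in P}\max_{q\in Q}\ \{c^Tp+q^TMp+b^Tq\}.
\tag{2.2}
$$

*Its spread is the largest standard deviation of the expression in braces.*

Proof. Write $P=\{p:Ep\le e\}$. Take $X=\{0\}$, $g=0$ and the second stage problem

$$
\begin{array}{ll}
\min\limits_{p,u,s,r}& c^Tp+s+r\\
\text{s.t.}& u\ge Mp+b,\quad u\le\mathbf 1,\quad Ep\le e+r\mathbf 1,\quad r\ge0,\\
& s\ge q^Tu\quad\text{for every vertex } q \text{ of } Q.
\end{array}
$$

At the mean $(c,M,b)=0$, taking $u=\frac12\mathbf 1$ and large $s,r$ gives a Slater point. The optimal value is $0$. The solution set is compact, and its projection on $p$ is $P$.

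When $c=0$, $M=0$ and $b$ is small, the value is $\max_{q\in Q}b^Tq$, because $Q\subset\mathbb R^l_+$. Its subdifferential at $b=0$ is $Q$. Hence the multipliers of $u\ge Mp+b$ range over exactly $Q$, and Proposition 2.1 gives (2.2). □

The field $V$ is always centered. Nonzero means can be supplied by the law of large numbers.

**Lemma 2.2.** *Let $P,Q$ be as above. Let $M$ be a Gaussian matrix with arbitrary mean such that $\operatorname{Var}(q^TMp)\le s^2$ on $P\times Q$. The law $\mu$ of $\min_P\max_Qq^TMp$ satisfies $\sigma_{\rm all}(\mu)\le s$. If the entries of $M$ are independent, then $\sigma_{\rm ind}(\mu)\le s$.*

Proof. Let $\bar M=\mathbb EM$, and take new independent standard normal variables $\zeta_{ijk}$, $k=1,\dots,n$. Replace each term $\bar M_{ij}q_ip_j$ of the payoff as follows.

- If $\bar M_{ij}>0$, give the maximizer new coordinates $q_{ijk}\in[0,q_i]$ and use $\frac{\sqrt{2\pi}}n\bar M_{ij}\sum_k\zeta_{ijk}q_{ijk}p_j$.
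- If $\bar M_{ij}<0$, give the minimizer new coordinates $p_{ijk}\in[0,p_j]$ and use $\frac{\sqrt{2\pi}}n\bar M_{ij}\sum_k\zeta_{ijk}q_ip_{ijk}$.

The enlarged game is centered, each new variable occupies one matrix entry, and the payoff has variance at most $s^2+O(1/n)$.

Since $p,q\ge0$, it is optimal, whatever the opponent does, to put a new coordinate at its upper bound if $\zeta_{ijk}>0$ and at zero otherwise. The value is therefore that of the original game with $\bar M_{ij}$ multiplied by $\frac{\sqrt{2\pi}}n\sum_k(\zeta_{ijk})_+$. These factors tend to $1$ almost surely. Apply Lemma 2.1. □

A *formula* is a finite expression built with max and min from constants and independent normal variables of variance one and arbitrary means, each variable occurring once. Let $\mathcal K$ be the weak closure of the set of laws of formulas. It is closed under reflection and under maxima and minima of independent variables. The next lemma uses the sequence form of a game tree; see von Stengel [11].

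**Lemma 2.3.** *Every $\mu\in\mathcal K$ satisfies $\sigma_{\rm ind}(\mu)\le1$.*

Proof. We represent a formula with leaves $Y_i$ as $\min_P\max_Q\sum_iY_ip_iq_i$, where $P,Q$ are nonnegative polytopes and $\sum_ip_iq_i=1$ on $P\times Q$. For one leaf take $P=Q=\{1\}$. For the maximum of two formulas take

$$
P=P_1\times P_2,\qquad Q=\operatorname{conv}\big((Q_1\times\{0\})\cup(\{0\}\times Q_2)\big).
$$

For the minimum, exchange the roles of $P$ and $Q$ and use the minimax theorem. The payoff has variance at most $\sum_ip_i^2q_i^2\le1$. Apply Lemma 2.2 and pass to the closure. □

## 3 Approximation by min-max formulas

Limit laws for minimax trees with identically distributed leaves were studied in [1]. Here we choose the tree and the means so as to produce a prescribed law. The scheme is a binary search through quantiles. The difficulty is that a Gaussian of variance one is an imperfect switch, and the imperfections must not accumulate.

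We identify laws with distribution functions. We use the standard facts that $H=\varphi/\Phi$ is decreasing and that, for $\kappa\ge0$,

$$
\kappa\le H(-\kappa)\le1+\kappa,\qquad \Phi(-\kappa)\le\tfrac12e^{-\kappa^2/2}.
\tag{3.1}
$$

Let $0<F(\tau)<1$, and let $\Gamma$ be the translate of $\Phi$ with $\Gamma(\tau)=F(\tau)$. *Splitting $F$ at $\tau$* produces the left and right parts

$$
F_0=\frac F\Gamma\ \text{ on }(-\infty,\tau],\qquad F_1=\frac{F-\Gamma}{1-\Gamma}\ \text{ on }[\tau,\infty),
$$

extended by $1$ and $0$, respectively. Where $F$ is differentiable,

$$
F_0'=\frac{F'-F\,\Gamma'/\Gamma}{\Gamma},\qquad F_1'=\frac{F'-(1-F_1)\Gamma'}{1-\Gamma}.
\tag{3.2}
$$

Suppose that both parts are distribution functions, and let $Y_0,Y,Y_1$ be independent with laws $F_0,\Gamma,F_1$. Then

$$
\max\{Y_0,\min\{Y,Y_1\}\}\ \text{ has law } F.
\tag{3.3}
$$

Indeed, its distribution function is $F_0\Gamma$ to the left of $\tau$, and $1-(1-\Gamma)(1-F_1)$ from $\tau$ on. In particular, $F_0,F_1\in\mathcal K$ implies $F\in\mathcal K$.

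Call $F$ *smooth on $[\alpha,\beta]$* if it is $C^1$ there, with $F(\alpha)=0$ and $F(\beta)=1$.

**Lemma 3.1.** *If $F$ is smooth on $[\alpha,\beta]$ and $F'\ge1$ there, then $F\in\mathcal K$.*

Proof. Suppose $F'\ge\delta\ge1$, and split at the median. Since $\Gamma'\le0.4$, we have $F\le\Gamma$ on $[\alpha,\tau]$ and $F\ge\Gamma$ on $[\tau,\beta]$. The denominators in (3.2) are at most $1/2$. Both parts are therefore smooth on their intervals, with densities at least $2(\delta-0.4)\ge1.2\delta$.

After $k$ rounds of splitting, every part lives on an interval of length at most $1.2^{-k}$. In the iterated expression (3.3), replace each of these parts by a constant in its interval. The result is a formula whose value differs from the original by at most $1.2^{-k}$. □

For $j\ge0$ put $\eta_j=2^{-2^j}$, so that $\eta_0=1/2$ and $\eta_{j+1}=\eta_j^2$.

**Lemma 3.2.** *If $F$ is smooth on $[\alpha,\beta]$ and $F'\ge7\cdot2^{j/2}(F+\eta_j)$ there for some $j\ge0$, then $F\in\mathcal K$.*

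Proof. The case $j=0$ follows from Lemma 3.1. Let $j\ge1$ and $R=2^{j/2}$. Integrating the hypothesis gives

$$7R(\beta-\alpha)\le\log(1+1/\eta_j)\le R^2 .$$

Split at the point $\tau$ with $F(\tau)=\eta_{j-1}$. Then $\Gamma(t)=\Phi(t-\tau-\kappa)$ with $0\le\kappa\le R\sqrt{\log2}$, by (3.1). Hence, on $[\alpha,\beta]$,

$$\Gamma'/\Gamma\le1+\kappa+R/7\le2R .$$

On $[\alpha,\tau]$ we have $\Gamma\le\eta_{j-1}$, so (3.2) gives

$$F_0'\ge5R(F+\eta_j)/\Gamma\ge5R(F_0+\eta_{j-1}).$$

On $[\tau,\beta]$, comparison of logarithmic derivatives gives $F\ge\Gamma\ge\eta_{j-1}$. Therefore

$$
F_1'\ge\frac{F'-\Gamma'}{1-\Gamma}\ge\frac{5RF}{1-\Gamma}=5R\Big(F_1+\frac\Gamma{1-\Gamma}\Big)\ge5R(F_1+\eta_{j-1}).
$$

Since $5R\ge7\cdot2^{(j-1)/2}$, both parts satisfy the hypothesis with $j-1$. Induction completes the proof. □

We next treat a whole tail. Put $\omega(u)=\sqrt{1+\log(1/u)}$ for $0<u\le1$.

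**Lemma 3.3.** *Let $F$ be a distribution function that is positive and $C^1$ on $(-\infty,\beta]$, with $F(\beta)=1$. If $F'\ge40F\omega(F)$ there, then $F\in\mathcal K$.*

Proof. Define $\tau_0>\tau_1>\cdots$ by $F(\tau_j)=\eta_j$. Put $\omega_j=\omega(\eta_j)$, so that $1\le\omega_j$ and $\omega_{j+1}\le\sqrt2\,\omega_j$. The hypothesis says that $(\omega(F))'\le-20$. Thus

$$
t-\tau_j\le\frac{\omega_j-\omega(F(t))}{20},\qquad \tau_j\le t\le\beta .
\tag{3.4}
$$

Fix $k$ and move all mass to the left of $\tau_k$ onto $\tau_k$. It suffices to show that this truncated law belongs to $\mathcal K$. Split it at $\tau_k$, split the right part at $\tau_{k-1}$, and continue up to $\tau_0$. Let $\Gamma_j$ be the normal distribution function used at $\tau_j$. The right part after that split is

$$
U_j=1-\frac{1-F}{\Pi_j}\le F\ \text{ on }[\tau_j,\beta],\qquad \Pi_j=\prod_{i=j}^k(1-\Gamma_i).
$$

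We prove by downward induction on $j$ that

$$
\eta_j/4\le\Gamma_j(\tau_j)\le\eta_j,\qquad U_j'\ge F'/2\ \text{ on }[\tau_j,\beta].
\tag{3.5}
$$

For $j=k$ we have $\Gamma_k(\tau_k)=\eta_k$. For $j<k$, the number $\Gamma_j(\tau_j)=U_{j+1}(\tau_j)$ lies between $(\eta_j-\eta_{j+1})/2$ and $\eta_j$. This proves the first assertion.

By (3.1), it follows that $\Gamma_j(t)=\Phi(t-\tau_j-\kappa_j)$ with $0\le\kappa_j\le\sqrt2\,\omega_j$. By (3.4), $\tau_j-\tau_{j+1}\le\sqrt2\,\omega_j/20$. Hence

$$
\Gamma_j'\le3\omega_j\Gamma_j\quad\text{on }[\tau_{j+1},\infty).
\tag{3.6}
$$

For $j\le i\le k$ and $\tau_i\le t\le\beta$, inequalities (3.4) and (3.6) give

$$
\log\frac{\Gamma_i}{\eta_i}\le\frac{3\omega_i(\omega_i-\omega(F))}{20}\le\frac{\omega_i^2-\omega(F)^2}2=\frac12\log\frac F{\eta_i}.
$$

So $\Gamma_i'\le3\omega_i\sqrt{\eta_iF}$. The ratio of consecutive numbers $\omega_i\sqrt{\eta_i}$ is at most $\sqrt{2\eta_i}$, which gives $\sum_{i\ge j}\omega_i\sqrt{\eta_i}\le4\omega_j\sqrt{\eta_j}$. The function $\omega(u)\sqrt u$ is increasing. Consequently, on $[\tau_j,\beta]$,

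$$
0\le-\Pi_j'\le\sum_{i=j}^k\Gamma_i'\le12F\omega(F)\le F'/2 .
$$

Since $\Pi_j=1-F$ at $\tau_j$, we get $\Pi_j\ge1-F$ on this interval. It follows that $U_j'\ge(F'+\Pi_j')/\Pi_j\ge F'/2$, which proves (3.5).

The left part at $\tau_k$ is a point mass. For $j<k$, the left part at $\tau_j$ is $D_j=U_{j+1}/\Gamma_j$ on $[\tau_{j+1},\tau_j]$. On this interval $F'\ge40\omega_jF$ and $F/\Gamma_j\ge\max\{D_j,\eta_j\}$. By (3.2), (3.5) and (3.6),

$$
D_j'\ge17\omega_jF/\Gamma_j\ge8.5\,\omega_j(D_j+\eta_j)\ge7\cdot2^{j/2}(D_j+\eta_j),
$$

because $8.5\sqrt{\log2}>7$. So $D_j\in\mathcal K$ by Lemma 3.2. Finally $U_0'\ge10$ on $[\tau_0,\beta]$, so $U_0\in\mathcal K$ by Lemma 3.1. Reassembling the parts by (3.3) completes the proof. □

**Proposition 3.1.** *If $L(\mu)\le1/70$, then $\mu\in\mathcal K$.*

Proof. Mollify $F_\mu^{-1}\circ\Phi$ and take a convex combination with $t\mapsto t/70$. Since $\mathcal K$ is closed, this reduces the claim to $F=\Phi\circ\psi$, where $\psi$ is a $C^1$ bijection of $\mathbb R$ with $\psi'\ge70$.

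Split at the median $\tau$. For $t\le\tau$ we have $\psi(t)\le t-\tau$, and therefore

$$
F_0'/F_0=H(\psi)\psi'-H(t-\tau)\ge69H(\psi).
$$

Moreover $F_0\ge2\Phi(\psi)$ and $H(\psi)^2\ge H(0)^2=2/\pi$. By (3.1),

$$
\omega(F_0)^2\le1+\int_\psi^0H\le1+H(\psi)^2\le(1+\pi/2)H(\psi)^2 .
$$

Since $69/\sqrt{1+\pi/2}>40$, the function $F_0$ is a distribution function satisfying the hypothesis of Lemma 3.3. The same argument applies to the reflection of $F_1$. Now use (3.3). □

## 4 Approximable limit distributions

We can now prove the main theorem.

**Theorem 4.1.** *For every probability law $\mu$ on $\mathbb R$,*

$$L(\mu)=\sigma_{\rm all}(\mu)\le\sigma_{\rm row}(\mu)\le\sigma_{\rm ind}(\mu)\le70L(\mu).$$

*The upper bounds on $\sigma_{\rm all}$ and $\sigma_{\rm ind}$ are achieved by sequences of linear programs in which only the recourse matrix is random.*

Proof. Let $F$ be the law of $W=h(\zeta)$ for an instance with spread $\sigma$. The $r$-neighborhood of $\{h\le t\}$ lies in $\{h\le t+\sigma r\}$. The Gaussian isoperimetric inequality [3, 12] gives

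$$F(t+\sigma r)\ge\Phi\big(\Phi^{-1}(F(t))+r\big).$$

So $F^{-1}\circ\Phi$ is $\sigma$-Lipschitz. This property passes to weak limits, and thus $L(\mu)\le\sigma_{\rm all}(\mu)$.

Suppose now that $f=F_\mu^{-1}\circ\Phi$ has finite Lipschitz constant $L$. Choose a grid $t_1<\dots<t_k$ and one standard normal variable $\zeta$. Put

$$
M_{ij}=f(t_i)+\frac{f(t_j)-f(t_i)}{t_j-t_i}(\zeta-t_i)\quad(i\ne j),\qquad M_{ii}=f(t_i).
$$

Let $P$ and $Q$ be probability simplices. The payoff $q^TMp$ has variance at most $L^2$, and the value of the game is an $L$-Lipschitz function of $\zeta$. At $\zeta=t_i$, row $i$ and column $i$ are both constant and equal to $f(t_i)$, so the value is $f(t_i)$. As the grid becomes finer and wider, the value tends to $f(\zeta)$. Lemma 2.2 gives $\sigma_{\rm all}(\mu)\le L$.

The last inequality follows from Proposition 3.1 and Lemma 2.3 by rescaling the random entries. □

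**Corollary 4.1.** *Every law on $\mathbb R$ is a weak limit of laws of $W$ for linear programs of type ind. If the law has a density, the convergence can be taken in total variation.*

Proof. Laws with finite $L$ are weakly dense, which proves the first claim. For the second, add to $P$ a coordinate fixed at $1$, with an independent $\mathcal N(0,\varepsilon^2)$ cost. This convolves each approximating law with $\mathcal N(0,\varepsilon^2)$. The densities then converge pointwise, and hence in $L^1$. Finally let $\varepsilon\downarrow0$. □

**Remark 4.1.** Let $\mu$ be a mixture of the uniform law on $[0,1]$, with weight $\varepsilon$, and an arbitrary law on $[0,1]$. Then $L(\mu)\le1/(\varepsilon\sqrt{2\pi})$, with equality when the second law is a fair coin on $\{0,1\}$. So a fixed spread allows arbitrarily many sharp peaks, while this approximation of a coin requires spread of exact order $1/\varepsilon$.

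We next show that $70$ cannot be replaced by $1$. Let $\gamma$ denote standard Gaussian measure. Put $\gamma^+(E)=\liminf_{r\downarrow0}(\gamma(E_r)-\gamma(E))/r$, where $E_r$ is the $r$-neighborhood of $E$. We use the dimension-free stability of Gaussian isoperimetry.

**Lemma 4.1** (Mossel and Neeman [8]; see also [2]). *Let $E_n\subset\mathbb R^{d_n}$ be Borel sets with $\gamma(E_n)\to\Phi(t)$ and $\limsup\gamma^+(E_n)\le\varphi(t)$, where $t\in\mathbb R$. Then there are unit vectors $e_n$ such that*

$$\gamma\big(E_n\,\triangle\,\{a:\langle a,e_n\rangle\le t\}\big)\to0 .$$

**Theorem 4.2.** *Let $f(t)=\operatorname{sign}(t)(|t|-1)_+$, and let $\mu$ be the image of $\mathcal N(0,1)$ under $f$. Then $\sigma_{\rm all}(\mu)=1<\sigma_{\rm row}(\mu)$.*

Proof. The equality follows from Theorem 4.1. For an instance of type *row*,

$$
\operatorname{Cov}\big(V(z,\lambda),V(z',\lambda')\big)=C_0(z,z')+\lambda^T\Sigma^b\lambda'+\sum_i\lambda_i\lambda_i'\,z^T\Sigma_iz'.
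$$

Here $C_0$ comes from $c$ and $G$, and $\Sigma^b,\Sigma_i$ are covariance matrices. The right side is unchanged when $\lambda$ and $\lambda'$ are exchanged. Thus

$$
\langle w(z,\lambda),w(z',\lambda')\rangle=\langle w(z,\lambda'),w(z',\lambda)\rangle .
\tag{4.1}
$$

Suppose $\sigma_{\rm row}(\mu)=1$. After rescaling, there are functions $h_n$ of the form (2.1) that satisfy (4.1) and $\|w\|\le1$, and whose laws $F_n$ converge to $\mu$.

*Step 1: $h_n$ is close to $f$ along some line.* Fix $s\ne0$ and put $t=f^{-1}(s)$. Near $s$ the function $F_\mu$ is smooth, and $F_\mu'(s)=\varphi(t)$. We have

$$\int_s^{s+\varepsilon}F_n'\le F_n(s+\varepsilon)-F_n(s).$$

Letting $\varepsilon\downarrow0$ slowly with $n$, we find differentiability points $s_n\to s$ with $\limsup F_n'(s_n)\le\varphi(t)$. Since $h_n$ is $1$-Lipschitz, $\gamma^+(\{h_n\le s_n\})\le F_n'(s_n)$. Also $F_n(s_n)-F_n(s)\to0$. By Lemma 4.1, the set $\{h_n\le s\}$ differs in measure $o(1)$ from a half-space $\{\langle a,e_n(s)\rangle\le t\}$.

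The sets $\{h_n\le s\}$ are nested. Two jointly normal standard variables with correlation in $[-1,1)$ fall in $(-\infty,t]\times(t',\infty)$ with positive probability, and this probability is continuous in the correlation. Hence $\langle e_n(s),e_n(s')\rangle\to1$ for all nonzero $s,s'$. The single direction $e_n=e_n(1)$ therefore serves for every $s\ne0$, and

$$h_n(\zeta)-f(\langle\zeta,e_n\rangle)\to0\quad\text{in probability.}$$

By Fubini's theorem there are $a_n\perp e_n$ such that $h_n(a_n+te_n)\to f(t)$ in Gaussian measure on the line. These functions are $1$-Lipschitz, so the convergence holds for every $t$.

*Step 2: four points on the line contradict (4.1).* Take $(t_1,t_2,t_3,t_4)=(-2,-1,1,2)$, where $f$ has the values $-1,0,0,1$. Let $(z_i,\lambda_i)$ be a saddle point at $a_n+t_ie_n$, and put $w_{ij}=w(z_i,\lambda_j)$. The saddle inequalities give

$$
h_n(a_n+t_je_n)\le\langle w_{ij},a_n+t_je_n\rangle,\qquad h_n(a_n+t_ie_n)\ge\langle w_{ij},a_n+t_ie_n\rangle .
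$$

Subtracting, we obtain

$$
f(t_j)-f(t_i)\le(t_j-t_i)\langle w_{ij},e_n\rangle+o(1).
\tag{4.2}
$$

Since $\|w_{ij}\|\le1$, the cases $(i,j)=(1,2)$ and $(3,4)$ show that $\|w_{12}-e_n\|\to0$ and $\|w_{34}-e_n\|\to0$. By (4.1),

$$\langle w_{14},w_{32}\rangle=\langle w_{12},w_{34}\rangle\to1,$$

so $\|w_{14}-w_{32}\|\to0$. But (4.2) gives $\langle w_{14},e_n\rangle\ge\frac12-o(1)$ and $\langle w_{32},e_n\rangle\le o(1)$. This is a contradiction. □

Now we leave the spread unrestricted and limit the number of random entries. Let $\mathcal W_1$ denote the Wasserstein distance of order one.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for all $d\ge4$.*

*(a) For every law $\mu$ on $[-1,1]$, some linear program of type ind with at most $d$ random entries satisfies $\mathcal W_1(\operatorname{law}W,\mu)\le Cd^{-1/2}$. Only $\lceil\log_2d\rceil$ of these entries lie in the constraint matrix.*

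*(b) If $\mu$ is the point mass at $1$, every instance whose data have covariance of rank at most $d$ satisfies $\mathcal W_1(\operatorname{law}W,\mu)\ge d^{-1/2}/8$.*

Proof. (a) Put $k=\lceil\log_2d\rceil$ and $n=\lfloor(d-k)/2\rfloor$. Label the $2^k$ quantiles $F_\mu^{-1}((i-\frac12)2^{-k})$ as $u_I$, $I\subset\{1,\dots,k\}$, so that $I\subset J$ implies $u_J\le u_I$. Take

$$
P=\operatorname{conv}\bigcup_I\big(\{\mathbf 1_I\}\times[0,1-u_I]^n\big),\qquad Q=[0,T]^k\times[0,1]^n .
$$

With independent standard normal coefficients, apply Lemma 2.1 to the payoff

$$
\sum_{i=1}^k\zeta_ip_iq_i+\frac{\sqrt{2\pi}}n\sum_{j=1}^n\big(\zeta_j'q_{k+j}-\zeta_j''p_{k+j}\big).
$$

Let $R'=\frac{\sqrt{2\pi}}n\sum_j(\zeta_j')_+$, and define $R''$ likewise. Both have mean $1$ and variance $(\pi-1)/n$. The maximum over $q$ is affine in $p\ge0$, so

$$
W=R'+\min_I\Big\{T\sum_{i\in I}(\zeta_i)_+-(1-u_I)R''\Big\}.
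$$

As $T\to\infty$, this converges in $L^1$ to $R'-(1-u_J)R''$, where $J=\{i:\zeta_i\le0\}$ is a uniformly distributed subset. The limit is within $3\sqrt{(\pi-1)/n}$ of $u_J$ in $L^1$. The law of $u_J$ is within $2^{1-k}$ of $\mu$ in $\mathcal W_1$. A sufficiently large $T$ proves (a).

(b) By homogeneity, $W=\chi U$, where $\chi=\|\zeta\|$ with $\zeta$ standard Gaussian in $\mathbb R^d$, and $U=h(\zeta/\|\zeta\|)$ is independent of $\chi$. So $\mathbb E|W-1|\ge\inf_u\mathbb E|u\chi-1|$.

If $|u|\le1/(2\sqrt d)$, the last expectation is at least $1/2$, because $\mathbb E\chi\le\sqrt d$. The density of a chi variable is at most $1$, so $\mathbb E|\chi-t|\ge1/4$ for every $t$. For all other $u$ the expectation is therefore at least $|u|/4\ge1/(8\sqrt d)$. □

Finally, Corollary 4.1 needs randomness in a constraint matrix, which is the feature that [14] allows.

**Proposition 4.1.** *For instances of type row with deterministic $A$ and $B$, every compactly supported weak limit of laws of $W$ is a point mass.*

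Proof. Here $W$ is the sum of a maximum and an independent minimum of Gaussian fields. Ehrhard's inequality [4] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it shows that $W$ has the law of $f_1(\zeta_1)+f_2(\zeta_2)$. Here $\zeta_1,\zeta_2$ are independent standard normal variables, $f_1$ is nondecreasing and convex, and $f_2$ is nondecreasing and concave. Normalize $f_1(0)=0$.

For all $s,t$,

$$
\mathbb P\big(W\le f_1(s)+f_2(t)\big)\ge\Phi(s)\Phi(t),\qquad \mathbb P\big(W\ge f_1(s)+f_2(t)\big)\ge\Phi(-s)\Phi(-t).
$$

Along a weakly convergent sequence, tightness therefore bounds $f_1$ and $f_2$ pointwise. A subsequence converges locally uniformly, so the limit law has the same form. A nonconstant convex or concave function on $\mathbb R$ is unbounded. Compact support thus forces both limit functions to be constant. □

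## 5 Conclusion

Without uniqueness of solutions, the normal limit in [14] cannot be replaced by any proper weakly closed family of laws, even for linear programs with independent entries. When the variance of the field is bounded by $\sigma^2$ and correlations are allowed, the closure of the limit laws consists exactly of the monotone $\sigma$-Lipschitz images of the normal law. With independent entries the closure is strictly smaller for $\sigma>0$, but it contains all monotone $(\sigma/70)$-Lipschitz images.

Two questions remain. The best constant in Theorem 4.1 lies in $(1,70]$, and we have not determined it. Our results also concern approximation, and they do not describe the laws attained exactly by problems of a fixed size.
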